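# Extrapolation under Dense Shifts of Any Severity: Sparse Mechanisms Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong et al. (2024) identify the invariant variable of an off-support sample in two regimes: the shift touches few coordinates, or it is small and the invariant variable is discrete. Shifts that are both dense and severe lie outside this theory. We show that they can be handled when their *mechanism* is sparse. Every coordinate may change, but its rate of change depends on only a few coordinates. Neither the dependence graph nor the functions on it are known.

We prove that, after a small random perturbation of the content embedding, every regular model with a sparse mechanism that matches one unlabeled source distribution recovers the directions of change. It then recovers the invariant variable of a single target sample at any severity, provided that the values taken by small groups of coordinates along the shift also occur in the source. The guarantee is Hölder-stable in the Wasserstein distance and yields polynomial sample complexity. Counterexamples show that sparsity, coverage and the perturbation are each needed.

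## 1 Introduction

Extrapolation is the task of predicting the label of a sample that lies outside the support of the training distribution. Kong et al. [1] model it by $x=g(c,s)$, where the invariant variable $c$ determines the label and the changing variable $s$ leaves its training range. If $s$ influences few coordinates of $x$, the others reveal $c$, however far $s$ moves. If $s$ influences every coordinate, their guarantee needs finitely many values of $c$. It also limits the off-support distance to the gap between class manifolds divided by twice a Jacobian bound.

Many familiar shifts fit neither regime. A large change of contrast, hue or sharpness alters every pixel. When $c$ is continuous, there is also no gap between the manifolds $g(c,\cdot)$. Yet these shifts are simple in another sense: the next small change of a pixel is determined by a few pixels, through a rule that is the same at every severity. An image far outside the training support can therefore be produced by rules that are only ever applied to familiar inputs.

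The difficulty is that the source never displays these rules. It contains no pairs, trajectories or domain labels, and $s$ may depend on $c$. The source manifold can be cut into curves of "constant content" in infinitely many ways. We show that essentially only one of them is generated by a sparse mechanism. The reason is a comparison of complexities: there are too few sparse mechanisms for any of them to fit the irregularities of the content by accident.

| | Influence of $s$ | Severity | Invariant variable | Guarantee |
|---|---|---|---|---|
| [1], dense shifts | all coordinates | below a margin | finite | population |
| [1], sparse shifts | a subset | any | general | population |
| This paper | all coordinates, by a sparse mechanism | any, under coverage | continuous | population and finite-sample |

We make three contributions.

- **Identification from one distribution.** Approximate distribution matching identifies the directions of change (Theorem 4.3). This is possible whenever the fan-in of the mechanism is below the dimension of $c$, and can fail otherwise.
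- **Extrapolation at any severity.** Inverting the fitted decoder identifies the invariant variable of a single target sample (Theorem 4.5 and Corollary 4.6).
- **Polynomial sample complexity.** Polynomially many source samples give a predictor that is accurate against the worst shift of a given severity (Theorem 4.7). For suitable content classes, the exponent depends on neither the observed nor the content dimension.

## 2 Related Work

**Extrapolation.** Apart from [1], existing guarantees use additive or otherwise structured decoders [2, 3], linear effects of an observed action [4], or pre-additive noise [5]. Dong and Ma [6] show that structured predictors transfer when low-order marginals overlap, and Aaronson et al. [7] prove a related result for sparse predictors. Our coverage condition borrows this idea. Here, however, the predictor and the decoder may involve all coordinates jointly. The sparse object is a vector field whose values are never observed.

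**Latent-variable identification.** Content is identifiable from paired views [8] or from several domains [9, 10]. Results for one distribution constrain the derivatives of the generator, for example through their supports [11] or through orthogonality [12]. Stability has been studied for approximate local isometries [13]. We allow a dense, non-orthogonal Jacobian and dependent latent variables. Besserve et al. [14] earlier connected extrapolation with the independence of mechanisms, understood as genericity.

**Learning transformations.** Learning infinitesimal generators of image transformations goes back at least to Rao and Ruderman [15]. Hashimoto et al. [16] learn linear generators from neighboring samples and use them to extrapolate. Closest to our first step is Lie PCA [17], which finds the linear vector fields tangent to a manifold and is analyzed for subspaces and quadrics with known tangent spaces. Nonlinear versions appear in [18, 19]. We know of no earlier theorem that excludes spurious generators from a nonparametric class using one distribution and then guarantees identification off the support.

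## 3 Extrapolation and Shift Mechanisms

A *mechanism* is a Lipschitz $C^1$ map $V:\mathbb R^{d_x}\to\mathbb R^{d_x\times d_s}$. A *shift* is a piecewise continuous function $s:[0,1]\to\mathbb R^{d_s}$, and its *severity* is $|s|=\int_0^1|s(t)|\,dt$. Let $\varphi_s$ be the time-one map of
$$\dot x=V(x)\,s(t).$$
We identify vectors with constant shifts. Reversing a shift inverts $\varphi_s$ and preserves severity. Concatenating shifts composes their maps and adds their severities.

The data-generating process is
$$z=(c,s)\sim\nu,\qquad x=g(c,s):=\varphi_s(h(c)),\qquad y=f(c).\tag{1}$$
We call $h:\mathbb R^{d_c}\to\mathbb R^{d_x}$ the *content embedding*. The source law $\nu$ lives on $\mathcal Z=\mathcal C\times\mathcal S$, where $\mathcal C$ is compact and $\mathcal S$ is the closed unit ball of constant shifts. Let $p$ be the source law of $x$. A target sample is $g(c,s)$ for an arbitrary shift $s$, so severity is measured in multiples of the source range.

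Row $i$ of $V$ is the causal mechanism of coordinate $i$, and the coordinates on which it depends are the *parents* of $i$. There is one parent for contrast and gamma correction, three for color mixing, and five for blurring by the discrete heat equation.

**Extrapolation and identifiability.** As in [1], the goal is an encoder $\hat c(\cdot)$ such that $c_1=c_2\iff\hat c(x_1)=\hat c(x_2)$ for source and target samples alike. A predictor trained on $\hat c$ then transfers.

## 4 Identification Guarantees for Dense Shifts

**Notations.** Hats denote an estimated model of the form (1), with the same $d_s$. Vector norms are Euclidean and matrix norms are spectral. We write $\operatorname{col}$ for the column space, $V^+$ for the pseudoinverse, and $W_1$ for the Wasserstein distance. Exponents $C$ depend only on $d_s$ and the parameters $q,m,\alpha$ below.

### 4.1 On-support Conditions

**Understanding the problem.** The columns of $V$ are tangent to the source manifold, but so are many vector fields that change $c$. Sparsity alone does not exclude them. If $h$ is linear, a sparse rotation of the content can imitate a shift.

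**Our approach.** Such examples need the content to be tuned to some simple vector field. We take an arbitrary embedding and perturb it independently of the mechanism.

Fix an integer $q\ge1$ and constants $B\ge\max\{2,d_x\}$, $v$ and $\kappa$ with $1/B\le v\le\kappa v\le B$.

**Assumption 4.1 (Admissible Models).** A model is *admissible* if the following hold.

- **i. [Sparse Mechanism]:** $V$ is $B$-Lipschitz and each row has at most $q$ parents. The maps $\varphi_s$, $s\in\mathcal S$, are $B$-Lipschitz.
- **ii. [Smoothness & Invertibility]:** $h$ is $C^1$. On $\mathcal Z$, the map $g$ is $B$-bi-Lipschitz, $|g|\le B$, the singular values of its Jacobian $J_g$ lie in $[1/B,B]$, and $|g(z')-g(z)-J_g(z)(z'-z)|\le B|z'-z|^2$.
- **iii. [Integrability]:** On $\mathcal Z$, $\operatorname{col}\partial_sg=\operatorname{col}V(g)$, and the singular values of $V(g)$ lie in $[v,\kappa v]$.
- **iv. [Variability]:** The conditional law of $s$ given $c$ has density at most $B$.

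Write $\|c\|_m=\max_{k\le m}|c_k|$.

**Assumption 4.2 (Independent Content).** The true $V$ and $\nu$ are fixed, $V$ satisfies Assumption 4.1-i, and $h$ is random. For some $\alpha>1$, some integer $m\le d_c$, and all $\ell\in(0,1]$:

- **i. [Perturbation]:** The coordinates $h_i$ are independent $C^1$ Gaussian fields with arbitrary means. Let $c\in\mathcal C$. Given $h_i(c)$, and given $h_i$ and $\nabla h_i$ at finitely many points $c'$ with $\|c-c'\|_m\ge\ell$, the covariance of $\nabla h_i(c)$ is at least $(\ell^\alpha/B)^2I$.
- **ii. [Spread]:** $\nu\{\|c-c'\|_m<\ell\}\le B\ell^m$ for every $c'$.
- **iii. [Complexity Gap]:** $\alpha q<m$ and $d_x>d_c+d_s$.

**Discussion on the conditions.** The identity in Assumption 4.1-iii is automatic when $d_s=1$ or the columns of $V$ commute, but we do not require them to commute. Assumption 4.2-i is a form of local nondeterminism [20]. It holds for any $C^1$ embedding plus an arbitrarily small Matérn field (Example 5.1). Neither $\nu$ nor $p$ needs a density, and the learner does not use the law of $h$.

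Set
$$\gamma=\frac{m-\alpha q}{2m+\alpha}\in(0,\tfrac12).$$

**Theorem 4.3 (Identification of the Directions of Change).** *Under Assumption 4.2 there is an event $\mathcal E$ for $h$, of probability at least $1-e^{-B}$, on which the following holds. If the true model is admissible, then every admissible estimate with $W_1(\hat p,p)\le\delta$, where $\delta\in(0,1]$, satisfies*
$$\mathbb P_{x\sim p}\Big(\big\|(I-V(x)V(x)^+)\hat V(x)\big\|>\varepsilon\Big)\le\varepsilon,\qquad\varepsilon=B^C\delta^{\gamma/4}.$$

**Proof sketch.** Since $\hat s$ varies given $\hat c$, matching $p$ makes the columns of $\hat V$ nearly tangent to the source manifold. A fixed field that changes $c$ is unlikely to be nearly tangent at a given point. The perturbation supplies about $\ell^{-m}$ fresh trials at resolution $\ell^\alpha$. At that resolution, the sparse fields have metric entropy only about $\ell^{-\alpha q}$. A union bound therefore excludes all of them. The full proof is in Appendix A1.

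### 4.2 Off-support Conditions

**Understanding the problem.** Theorem 4.3 says nothing about $\hat V$ away from the source. Even there, it determines $V$ only up to a change of basis that may vary with $x$.

**Our approach.** That change of basis can be read from $d_s$ rows and tested on one further row. Each test involves at most
$$r=2q(d_s+1)$$
coordinates. It can be carried out at any source point that resembles the off-support point on those coordinates, and different tests may use different source points.

**Additional notations.** Fix any severity $T\ge1$. Put $R=5\kappa T$ and let $K\ge\max\{B,R\}$.

**Assumption 4.4 (Conditions along the Shift).** For all $c,c'\in\mathcal C$ and all shifts $s,s'$ of severity at most $R$:

- **i. [Separation]:** $|c-c'|\le K|g(c,s)-g(c',s')|$. The estimate satisfies the same condition.
- **ii. [Distortion]:** The true $\varphi_s$ is $K$-Lipschitz, and the singular values of $V(g(c,s))$ lie in $[1/K,K]$.

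We call $c$ **covered** if the following holds for every shift with $|s|\le R$ and every set $J$ of at most $r$ coordinates. On the ball of radius $1/K$ about $g(c,s)_J$, the source law of $x_J$ dominates $1/K$ times Lebesgue measure.

**Discussion on the conditions.** Separation is a quantitative form of the invertibility assumed in [1]. Coverage replaces their bound on the off-support distance. It concerns only $r$ coordinates at a time, so the whole vector $g(c,s)$ can be far from every source sample. The Lipschitz constant of $\varphi_s$ is at most $e^{BR}$, and equals one for isometric shifts.

The estimator has two steps. First fit the source, so that $W_1(\hat p,p)\le\delta$. Then, for a test sample $x$, let $\hat c(x)$ be the first component of any solution, up to additive error $\delta$, of
$$\inf\big\{|x-\hat g(\hat c,\hat s)|:\ \hat c\in\hat{\mathcal C},\ |\hat s|\le R\big\}.\tag{2}$$

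**Theorem 4.5 (Extrapolation at Any Severity).** *In the setting of Theorem 4.3, let $h\in\mathcal E$ and let Assumption 4.4 hold. Put $\varepsilon'=K^C\delta^{\gamma/(4r)}$. There are a set $\mathcal C_0\subset\mathcal C$ of source probability at least $1-\varepsilon'$ and a map $\psi:\mathcal C_0\to\hat{\mathcal C}$ such that, for all covered $c,c'\in\mathcal C_0$ and every shift with $|s|\le T$,*
$$|\hat c(g(c,s))-\psi(c)|\le\varepsilon',\qquad|c-c'|\le K^2|\psi(c)-\psi(c')|+\varepsilon'.\tag{3}$$

The first inequality says that the encoder ignores the shift. The second says that it retains the content.

**Corollary 4.6 (Exact Identifiability).** *Under Assumption 4.2, almost every $h$ has the following property. Suppose that both models are admissible and Assumption 4.4 holds, with any constants $B,v,\kappa,T,K$, and that $\hat p=p$. Let $x_j=g(c_j,s_j)$ for $j=1,2$, where $|s_j|\le T$ and $c_j$ is covered and lies in the source support of $c$. Then (2) attains the value zero at both points, and*
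$$c_1=c_2\iff\hat c(x_1)=\hat c(x_2).$$

**Proof sketch.** Coverage extends the relation $\hat V\approx V\Lambda$, with $\Lambda$ well conditioned, to a tube around the true orbit. Each true shift can then be shadowed by an estimated shift, and conversely. Separation turns these two statements into (3). The full proofs are in Appendix A2.

### 4.3 Implications for Learning Algorithms

**Sample complexity.** Theorem 4.5 needs only Wasserstein accuracy. It does not need samples that fill the source manifold, which would take exponentially many in $d_c$.

Let $\mathcal M$ be a family of admissible models $(V,h,\nu,f)$ on a common $\mathcal C$. Each satisfies separation, and each $f:\mathcal C\to[0,1]$ is $B$-Lipschitz. Suppose that the classes of $h$ and $f$, in the uniform norm on $\mathcal C$, and of $\nu$, in $W_1$, have log-covering numbers at most $(K/t)^\zeta$ at every scale $t\in(0,1]$. No further restriction is placed on $V$.

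**Theorem 4.7 (Polynomial Sample Complexity).** *Let Assumption 4.2 hold and $h\in\mathcal E$. Suppose that the true model lies in $\mathcal M$ and satisfies Assumption 4.4-ii. For $\eta,\beta\in(0,1)$ there is an estimator using $\lceil(K/\eta)^{C'}\log(2/\beta)\rceil$ labeled source samples such that, with probability at least $1-\beta$,*
$$\mathbb E_c\Big[\mathbf 1\{c\text{ is covered}\}\sup_{|s|\le T}\big|\hat f(\hat c(g(c,s)))-f(c)\big|\Big]\le\eta.$$
*The exponent $C'$ depends only on $q,d_s,m,\alpha,\zeta$.*

The expectation is an outer expectation if the integrand is not measurable.

**Convex recovery.** Suppose that we know candidate parent sets of size at most $q$, such as pixel neighborhoods, that contain the true ones. Suppose also that we have independent source samples $x_1,\dots,x_n$ and matrices $P_j$ within $\delta$ of the projections onto the normal spaces at $x_j$. These could come from the Jacobian of an accurate but entangled decoder.

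Let $\mathcal F$ be the class of fields $w:\mathbb R^{d_x}\to\mathbb R^{d_x}$ whose coordinates are $B$-Lipschitz, have at most $q$ parents, and satisfy $|w_i(0)|\le2B^2$. It contains the columns of every admissible mechanism. Let $\mathcal K$ consist of those $w\in\mathcal F$ with the given parents and with $|P_jw(x_j)|\le B\delta$ for all $j$.

**Proposition 4.8.** *Let Assumption 4.2 hold and $h\in\mathcal E$. Let the true model be admissible and satisfy Assumption 4.4-ii, and let $n\ge(B/\delta)^C\log(2/\beta)$ with $\delta\in(0,1]$. With probability at least $1-\beta$, the following holds at every $\xi=g(c,s)$ with $c$ covered and $|s|\le R$. The convex set $\{w(\xi):w\in\mathcal K\}$ contains the columns of $V(\xi)$ and lies within $K^C\delta^{\gamma/r}$ of their span. Linear optimization over it is a second-order cone program with $(n+2)d_x$ variables.*

## 5 Examples and Counterexamples

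The claims in this section are verified in Appendix A4.

**Example 5.1 (Content Laws).** Let $h_0$ be any $C^2$ map and let $\sigma>0$. Both laws below have $C^2$ paths and satisfy Assumption 4.2-i.

- **(a)** Add to each coordinate of $h_0$ an independent Matérn field of amplitude $\sigma$ and smoothness $\alpha+1$, and take $m=d_c$. Whenever $q<d_c$, we can choose $\alpha>1$ with $\alpha q<m$.
- **(b)** For $d_c\ge m=3q+1$, take $h(c)=h_0(c)+\sigma\,\Xi(c_1,\dots,c_m)\binom1c$. The entries of the matrix $\Xi$ are independent Matérn fields of smoothness $\alpha=3$ on $\mathbb R^m$. The required $B$ is polynomial in $1/\sigma$ and $\sup_{\mathcal C}|c|$.

In (b), let $h_0$ range over a bounded family with polynomially many parameters and polynomial Lipschitz dependence on them. Then $m$, $\alpha$ and the entropy exponent of $h$ depend only on $q$.

**Example 5.2 (A Dense Shift with Polynomial Constants).** Let $x\in\mathbb C^k$ with $k$ even, and let $c\in\mathbb C^l$ with $l\ge2$. Take $V(x)_j=\mathrm i\omega_jx_j$, where $\omega_j\in[1,2]$ and $\omega_j=1$ for $j\le k/2$. In real coordinates, $q=d_s=1$.

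Let $h_0(c)=Ac+b$, where $|b_j|\le1$, the rows of $A$ are unit vectors, and any four rows have singular values in $[1/2,2]$. Suppose that the top half of $[A\ b]$ has a left inverse of polynomial norm. Let $c$ be standard Gaussian conditioned on a sufficiently large ball of polynomial radius, and let $s$ be independent and uniform on $[-1,1]$.

For every $h$ within a sufficiently small inverse-polynomial $C^2$ distance of $h_0$, the model satisfies Assumptions 4.1 and 4.4, and $c$ is covered with probability at least $1-\beta$. All constants are polynomial in $k$, $T$ and $1/\beta$.

**Proposition 5.3 (Necessity of the Conditions).** *Let $V=e_1$, let $\mathcal C$ be the unit ball with $d_c\ge2$, and let $\nu$ be uniform on $\mathcal C\times[-\frac12,\frac12]$. Let $h$ be $C^2$ and sufficiently $C^1$-close on $2\mathcal C$ to $h_0(c)=(0,c,0)$. With sufficiently large constants:*

1. *If $q\ge d_c$, some admissible estimate has $\hat p=p$ and $\operatorname{col}\hat V\ne\operatorname{col}V$ almost everywhere under $p$. For the unperturbed $h=h_0$, this already happens with $q=1$.*
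2. *For any $c\ne c'$, some admissible, separated estimate with $q=1$ equals the true model on the source but assigns the content $c'$ to $g(c,4)$.*

*Moreover, take any admissible model satisfying Assumption 4.4.*

3. *If $g(c,s)$ and $g(c',s')$ lie in one component of the complement of $g(\mathcal Z)$, some estimate satisfies every condition except sparsity, equals the true model on the source, and has $\hat g(c',s')=g(c,s)$.*

Part 1 and Example 5.1(a) show that $q<d_c$ is the exact range in which a result like Theorem 4.3 can hold for every mechanism. Parts 2 and 3 show that neither sparsity nor coverage suffices alone.

## 6 Conclusion and Limitations

A dense influence does not by itself limit the range of extrapolation. If the mechanism is sparse and the content is chosen independently of it, one source distribution determines the directions of change. Low-order coverage then carries this knowledge to any severity, with polynomial control of the error.

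**Limitations.** The flow structure is an assumption that [1] does not make. It excludes random corruptions and changes that reveal hidden parts of a scene. Coverage requires $r\le d_c+d_s$. The constant $K$ can grow exponentially in $T$ for expanding or contracting shifts, and our exponents are not optimized. The estimator of Theorem 4.7 is not computationally efficient, and Proposition 4.8 presupposes tangent estimates. We report no experiments.

# Appendix

## A1 Proof for Theorem 4.3

In this section, $a\lesssim b$ means $a\le B^Cb$. Define
$$\mathcal T_z=\operatorname{col}\,[\,\partial_cg(z),\ V(g(z))\,].$$
For an admissible model, this is $\operatorname{col}J_g(z)$. We use two standard facts.

*Entropy.* The $1$-Lipschitz functions $[0,1]^q\to[-1,1]$ have log-covering number $O_q(a^{-q})$ at scale $a\le1$ in the uniform norm [21]. Rescale, choose the parents of each coordinate, and approximate each coordinate to within $a/\sqrt{d_x}$. This gives an $a$-net $\mathcal F_a\subset\mathcal F$, in the uniform norm on $\{|x|\le B\}$, with
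$$\log|\mathcal F_a|\lesssim a^{-q}.\tag{4}$$

*Small singular values* (cf. [22]). For a fixed $d\times d$ matrix $Y$ and a standard Gaussian matrix $\Gamma$,
$$\mathbb P\big(\sigma_{\min}(Y+\tau\Gamma)\le t\big)\le d^{3/2}t/\tau.\tag{5}$$
Indeed, on this event some column lies within $\sqrt d\,t$ of the span of the others. For each column, that has probability at most $\sqrt d\,t/\tau$.

The next lemma compares complexities in the spirit of the work of Vitushkin and Kolmogorov on superpositions (see [21]).

**Lemma A1 (No Accidental Tangent Fields).** *With probability at least $1-e^{-B}$, the following holds. If the true model is admissible, then for all $w\in\mathcal F$ and $a\in(0,1]$, with $x=g(z)$,*
$$\nu\big\{z:\ \operatorname{dist}(w(x),\mathcal T_z)\le a,\ \ \operatorname{dist}(w(x),\operatorname{col}V(x))\ge8a^\gamma\big\}\lesssim a^\gamma.$$

*Proof.* Fix $a=2^{-j}$ with $j\ge0$, and fix $w\in\mathcal F_a$. Let $E(z)$ be the event that
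$$\|\partial_cg(z)\|\le B,\qquad\operatorname{dist}(w(x),\mathcal T_z)\le2a,\qquad\operatorname{dist}(w(x),\operatorname{col}V(x))\ge3a^\gamma.$$
It depends on $h$ only through $h(c)$ and $Dh(c)$. Put $\ell=a^{(2q+1)/(2m+\alpha)}$, so that
$$\ell^m=a^{q+\gamma},\qquad\ell^\alpha=a^{1-2\gamma}.$$

**Step 1: one point.** Fix $z$. Condition on $h(c)$, and on $h$ and $Dh$ at finitely many points at $\|\cdot\|_m$-distance at least $\ell$ from $c$. This determines $x$, $w(x)$, $V(x)$ and $Q=D\varphi_s(h(c))$. We have $\partial_cg=Q\,Dh(c)$. Also $\|Q^{-1}\|\le B$, because $\varphi_s^{-1}=\varphi_{-s}$.

Since $d_x\ge d_c+d_s+1$, there is a $d_c\times d_x$ matrix $\Pi$ with orthonormal rows that annihilates $Q^{-1}w(x)$ and $Q^{-1}V(x)$. On $E(z)$, write
$$w(x)=Q\,Dh(c)u+V(x)u'+e,\qquad|e|\le2a.$$
Then $|Q\,Dh(c)u|\ge3a^\gamma-2a\ge a^\gamma$, so $|u|\ge a^\gamma/B$. Applying $\Pi Q^{-1}$ gives $|\Pi Dh(c)u|\le2Ba$. Hence
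$$\sigma_{\min}(\Pi Dh(c))\le2B^2a^{1-\gamma}.$$

Conditionally, the rows of $Dh(c)$ are independent Gaussians with covariance at least $\tau^2I$, where $\tau=\ell^\alpha/B$. Thus $\Pi Dh(c)$ has the law of $Y+\tau\Gamma$ with $Y$ independent of $\Gamma$. By (5), the conditional probability of $E(z)$ is at most $2d_c^{3/2}B^3a^\gamma$.

**Step 2: a high moment.** Let $F=\nu\{z:E(z)\}$ and $N=\lceil\log|\mathcal F_a|+B+j+1\rceil\lesssim a^{-q}$. Draw $z_1,\dots,z_N$ from $\nu$, independently of each other and of $h$. Then
$$\mathbb EF^N=\mathbb P\big(E(z_1)\cap\dots\cap E(z_N)\big).$$
Reveal the points one at a time, each together with $h$ and $Dh$ at its content. Given the past, the next content lies at $\|\cdot\|_m$-distance less than $\ell$ from an earlier one with probability at most $NB\ell^m$. Otherwise Step 1 applies. Therefore $\mathbb EF^N\le b^N$, where
$$b=NB\ell^m+2d_c^{3/2}B^3a^\gamma\lesssim a^\gamma.$$
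Markov's inequality gives $\mathbb P(F>eb)\le e^{-N}$.

**Step 3: all fields and scales.** Summing over $w\in\mathcal F_a$ and $j\ge0$ gives a total failure probability of at most $\sum_je^{-B-j-1}\le e^{-B}$. Let $\mathcal E$ be the complementary event.

For general $a$ and $w$, take a dyadic $a'\in[a,2a)$ and an element $w'\in\mathcal F_{a'}$ within $a'$ of $w$. We have $8a^\gamma-a'\ge3a'^\gamma$. So, for an admissible model, every $z$ in the set of the lemma satisfies the event $E(z)$ for $(w',a')$. ∎

**Lemma A2 (Matching Implies Tangency).** *Let both models be admissible, let $W_1(\hat p,p)\le\delta\le1$, and put $t=\delta^{1/4}$. Outside a set of $z$ of probability $\lesssim t$, the point $x=g(z)$ is within $t^3$ of $\hat g(\hat{\mathcal Z})$, and every column of $\hat V(x)$ has distance $\lesssim t$ from $\mathcal T_z$.*

*Proof.* Both generators are injective on their source domains. We can therefore couple $z\sim\nu$ and $\hat z\sim\hat\nu$ so that $x=g(z)$ and $\hat x=\hat g(\hat z)$ satisfy $\mathbb E|x-\hat x|\le\delta$. Then $|x-\hat x|\le t^3$ except with probability $t$. Let
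$$H=\{\hat z\in\hat{\mathcal Z}:\operatorname{dist}(\hat g(\hat z),g(\mathcal Z))\le t^3\}.$$
Let $e_k$ be a coordinate direction of $\hat s$. Call $\hat z\in H$ *$k$-isolated* if $\hat z+ue_k\notin H$ for all $u\in[t^2,t]$.

On a line in direction $e_k$, any two $k$-isolated points in an interval of length $t$ are less than $t^2$ apart. The line meets $\mathcal S$ in length at most $2$, so its $k$-isolated points have measure at most $\lceil2/t\rceil t^2\le3t$. By Fubini's theorem and Assumption 4.1-iv, $\hat z$ is $k$-isolated for some $k$ with probability $\lesssim t$.

Outside these events, for each $k$ there are $u\in[t^2,t]$ and $z'\in\mathcal Z$ with $|g(z')-\hat g(\hat z+ue_k)|\le t^3$. The Taylor bound for $\hat g$ gives
$$|g(z')-g(z)-u\,\partial_{\hat s_k}\hat g(\hat z)|\le Bu^2+2t^3.$$
Hence $|z'-z|\lesssim u$. The Taylor bound for $g$ now gives $\operatorname{dist}(g(z')-g(z),\mathcal T_z)\lesssim u^2$. Dividing by $u$,
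$$\operatorname{dist}(\partial_{\hat s_k}\hat g(\hat z),\mathcal T_z)\lesssim u+t^3/u\le2t.$$
Finally, $\hat V(\hat x)=\partial_{\hat s}\hat g(\hat z)M$ for a matrix with $\|M\|\le B^2$, by Assumption 4.1-ii and iii. Also $\|\hat V(x)-\hat V(\hat x)\|\le Bt^3$. ∎

*Proof of Theorem 4.3.* Apply Lemma A1 to each column of $\hat V$, with $a$ equal to the distance bound of Lemma A2. If that bound exceeds one, the theorem is trivial for large $C$. Otherwise, with $\varepsilon=B^C\delta^{\gamma/4}$, the compact set
$$G=\big\{z\in\mathcal Z:\ \|(I-VV^+)\hat V\|\le\varepsilon\text{ at }g(z),\ \ \operatorname{dist}(g(z),\hat g(\hat{\mathcal Z}))\le\varepsilon\big\}\tag{6}$$
satisfies $\nu(G)\ge1-\varepsilon$. ∎

## A2 Proofs for Theorem 4.5 and Corollary 4.6

From here on, $a\lesssim b$ means $a\le K^Cb$. We call $\varepsilon$ *small* if $\varepsilon\le K^{-C}$ for a sufficiently large $C$. For covered $c$, let $U_c$ be the open $1/(2K^2)$-neighborhood of $\{g(c,s):|s|\le R\}$. On $U_c$, the singular values of $V$ lie in $[1/(2K),2K]$.

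**Lemma A3 (Transfer off the Support).** *Let $W$ be a matrix field with at most $d_s$ columns, all in $\mathcal F$, whose rows each have at most $q$ parents. Put $\Lambda=V^+W$. Suppose that $\|W-V\Lambda\|\le\varepsilon$ on $g(G)$ for some set $G\subset\mathcal Z$ with $\nu(G)\ge1-\varepsilon$, where $\varepsilon$ is small. Then for every covered $c$ and every $\xi\in U_c$ there is $x\in g(G)$ with*
$$\|W(\xi)-V(\xi)\Lambda(x)\|\lesssim\varepsilon^{1/r}.$$

*Proof.* By the Cauchy–Binet formula, some set $I$ of $d_s$ rows has $|\det V_I(\xi)|\ge(2K)^{-d_s}d_x^{-d_s/2}$. Since $\|V(\xi)\|\le2K$, it follows that $\|V_I(\xi)^{-1}\|\lesssim1$.

For each row $i$, let $J_i$ collect the parents, in $V$ and in $W$, of the rows $I\cup\{i\}$. Then $|J_i|\le r$. For $\rho\le1/(2K)$, coverage gives
$$\mathbb P_{x\sim p}(|x_{J_i}-\xi_{J_i}|\le\rho)\gtrsim\rho^r.$$
This probability exceeds $\varepsilon$ for some $\rho\lesssim\varepsilon^{1/r}$. So there is $x^i\in g(G)$ that is within $\rho$ of $\xi$ on $J_i$.

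Put $\Lambda_i=\Lambda(x^i)$, and note that $\|\Lambda_i\|\lesssim1$. The rows in $I\cup\{i\}$ are Lipschitz and depend only on $J_i$. Hence
$$\|W_{I\cup\{i\}}(\xi)-V_{I\cup\{i\}}(\xi)\Lambda_i\|\lesssim\varepsilon^{1/r}.\tag{7}$$
Comparing the rows $I$ of (7) for the indices $i$ and $1$ gives $\|\Lambda_i-\Lambda_1\|\lesssim\varepsilon^{1/r}$. Row $i$ of (7) therefore also holds with $\Lambda_1$ in place of $\Lambda_i$. Sum over the $d_x\le K$ rows and take $x=x^1$. ∎

Apply the lemma to $W=\hat V$ and the set $G$ in (6). At $x\in g(G)$, the matrix $V(x)\Lambda(x)$ is within $(B+1)\varepsilon$ of $\hat V(\hat x)$ for some $\hat x\in\hat g(\hat{\mathcal Z})$. Both $V(x)$ and $\hat V(\hat x)$ have singular values in $[v,\kappa v]$. So those of $\Lambda(x)$ lie in $[1/\kappa,\kappa]$, up to an error $\lesssim\varepsilon$.

Multiplying the matrix in the lemma by $V(\xi)^+$ gives $\|\Lambda(\xi)-\Lambda(x)\|\lesssim\varepsilon^{1/r}$. For small $\varepsilon$ we conclude that
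$$\|\hat V-V\Lambda\|\lesssim\varepsilon^{1/r},\qquad\|\Lambda\|\le2\kappa,\qquad\|\Lambda^{-1}\|\le2\kappa\qquad\text{on }U_c.\tag{8}$$

**Lemma A4 (Shadowing).** *Let $\varepsilon$ be small, and let $z=(c,s_0)\in G$ with $c$ covered. Let $\hat z\in\hat{\mathcal Z}$ satisfy $|\hat g(\hat z)-g(z)|\le\varepsilon$. Consider*
$$\dot x=V(x)u,\qquad\dot\xi=\hat V(\xi)\hat u,\qquad u=\Lambda(\xi)\hat u,\qquad x(0)=g(z),\quad\xi(0)=\hat g(\hat z).$$
*Prescribe either a shift $u$ of severity at most $T+1$, or a shift $\hat u$ of severity at most $2$. Then the solution exists on $[0,1]$, both shifts have severity at most $R-1$, and $|x(1)-\xi(1)|\lesssim\varepsilon^{1/r}$.*

*Proof.* In either case, $\xi$ solves an equation on $U_c$ whose right side is locally Lipschitz in $\xi$. Work on its maximal interval of existence. By (8), both shifts accumulate severity at most $4\kappa T\le R-1$. Hence $x(t)=g(c,s_t)$ for a shift with $|s_t|\le R$.

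Let $\Phi_t$ be the flow of $\dot x=V(x)u(t)$. By Assumption 4.4-ii, it and its inverse are $K$-Lipschitz. The chain rule, as in the Alekseev–Gröbner formula, gives
$$\frac d{dt}\Phi_t^{-1}(\xi(t))=D\Phi_t^{-1}(\xi)\,\big(\hat V(\xi)-V(\xi)\Lambda(\xi)\big)\hat u.$$
Integrating and applying $\Phi_t$,
$$|\xi(t)-x(t)|\le K\varepsilon+K^2R\sup_{U_c}\|\hat V-V\Lambda\|\lesssim\varepsilon^{1/r}.$$
For small $\varepsilon$, this is at most $1/(4K^2)$. Thus $\xi$ stays a fixed distance inside $U_c$. Its speed is bounded, so it extends to $[0,1]$. ∎

*Proof of Theorem 4.5.* If $\varepsilon$ is not small, then $\varepsilon'\ge1$ for large $C$, and we take $\mathcal C_0=\emptyset$. Otherwise, let $\mathcal C_0$ be the projection of $G$ onto $\mathcal C$. For each $c\in\mathcal C_0$, choose $(c,s_c)\in G$ and $(\psi(c),\hat s_c)\in\hat{\mathcal Z}$ whose images under $g$ and $\hat g$ are within $\varepsilon$.

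**Step 1: invariance.** Let $c$ be covered and $|s|\le T$. In Lemma A4, prescribe $u$ as the reversal of $s_c$ followed by $s$. Then $x(1)=g(c,s)$, and $\xi(1)=\hat g(\psi(c),\hat s)$ for some $|\hat s|\le R$. So the pair selected in (2) has residual at most $|x(1)-\xi(1)|+\delta$. Separation of the estimate gives
$$|\hat c(g(c,s))-\psi(c)|\le K\big(2|x(1)-\xi(1)|+\delta\big)\lesssim\varepsilon^{1/r}.$$

**Step 2: informativeness.** Now prescribe $\hat u$ as the reversal of $\hat s_c$ followed by $\hat s_{c'}$. Then $\xi(1)=\hat g(\psi(c),\hat s_{c'})$, and $x(1)=g(c,s)$ for some $|s|\le R$. Moreover,
$$|\xi(1)-g(c',s_{c'})|\le B|\psi(c)-\psi(c')|+\varepsilon.$$
Separation of the true model gives the second inequality in (3). ∎

*Proof of Corollary 4.6.* All the assumptions, and coverage, persist when $B$ and $K$ increase. By the Borel–Cantelli lemma, almost every $h$ belongs to $\mathcal E$ for all large integers $B$. Take such a $B$ and enlarge $K$ accordingly.

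Letting $\delta\to0$ in Theorem 4.3 gives $(I-VV^+)\hat V=0$ almost everywhere under $p$. By continuity, this holds on $\operatorname{supp}p$. Also $\operatorname{supp}p=\operatorname{supp}\hat p\subset\hat g(\hat{\mathcal Z})$.

The preceding proof therefore applies with $G=\operatorname{supp}\nu$, with partners satisfying $\hat g(\psi(c),\hat s_c)=g(c,s_c)$, and with every small $\varepsilon>0$. The paths in Lemma A4 do not depend on $\varepsilon$, so $x(1)=\xi(1)$. Thus (2) attains zero and (3) holds with $\varepsilon'=0$. ∎

## A3 Proofs for Section 4.3

*Proof of Theorem 4.7.* Exponents may now also depend on $\zeta$.

**Step 1: a net of distributions.** Take two models in $\mathcal M$ and $(c,s)\in\mathcal Z$. The curve $t\mapsto\varphi_{(1-t)s}(g'(c,ts))$ joins $\varphi_s(h'(c))$ to $g'(c,s)$. Its derivative is $D\varphi_{(1-t)s}\,(V'-V)s$, evaluated at $g'(c,ts)$. Hence
$$|g(c,s)-g'(c,s)|\le B\sup_{\mathcal C}|h-h'|+B\sup_{|x|\le B}\|V(x)-V'(x)\|.$$
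The map $z\mapsto(g(z),f(c))$ is $2B$-Lipschitz. Put $a=\delta/5$. By (4) and the entropy hypothesis, the joint laws of $(x,y)$ have an $a$-net $\mathcal N$ in $W_1$ that comes from models in $\mathcal M$ and satisfies $\log|\mathcal N|\le(K/\delta)^C$.

**Step 2: selection.** We use the minimum-distance method of Yatracos [23]. For each pair of laws in $\mathcal N$, choose a $1$-Lipschitz test function that attains their Wasserstein distance. On the supports, each has oscillation at most $2B+1$. By Hoeffding's inequality, $(K/\delta)^C\log(2/\beta)$ samples estimate all their means to within $a$, with probability at least $1-\beta$.

Select the element of $\mathcal N$ whose largest discrepancy from these empirical means is smallest. The element nearest to the truth has discrepancy at most $2a$, and hence so does the selected one. These two are within $4a$ in $W_1$. The selected law is therefore within $\delta$ of the truth.

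**Step 3: prediction.** Couple the true and selected models so that $\mathbb E|(x,f(c))-(\hat x,\hat f(\hat c))|\le\delta$. Here $\hat c$ is the latent variable that generated $\hat x$. Separation gives $|\hat c(x)-\hat c|\le K(2|x-\hat x|+\delta)$. The source error $\mathbb E|\hat f(\hat c(x))-f(c)|$ is thus $\lesssim\delta$.

For covered $c\in\mathcal C_0$, Theorem 4.5 puts every $\hat c(g(c,s))$ with $|s|\le T$ within $2\varepsilon'$ of $\hat c(x)$. The complement of $\mathcal C_0$ contributes at most $\varepsilon'$ to the loss. The total is $\lesssim\delta^{\gamma/(4r)}$, and we take $\delta=(\eta/K^C)^{4r/\gamma}$. ∎

*Proof of Proposition 4.8.* The columns of $V$ are tangent on the source and have norm at most $B$ there, so they belong to $\mathcal K$.

Conversely, let $w\in\mathcal K$, and let $w'\in\mathcal F_\delta$ be within $\delta$ of it. At every sample, $w'$ is within $a=B^C\delta$ of the tangent space. By (4), with probability at least $1-|\mathcal F_\delta|e^{-n\delta}\ge1-\beta$, every net element with this property is within $a$ of $\mathcal T_z$ outside a set of $\nu$-measure $\delta$. Thus $w$ is within $a+\delta$ of $\mathcal T_z$ outside that set.

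Lemma A1 now shows that $w$ has distance $\lesssim\delta^\gamma$ from $\operatorname{col}V$ outside a set of measure $\lesssim\delta^\gamma$. Lemma A3 gives the claim for small $\delta$. Otherwise the claim is trivial, since $|\xi|\le B+KR$ and so $|w(\xi)|\lesssim1$.

For the program, take as variables the values of $w$ at $0,x_1,\dots,x_n,\xi$. By McShane's extension theorem, these values extend to coordinatewise $B$-Lipschitz functions of the given parents exactly when they satisfy the pairwise Lipschitz inequalities. Those inequalities and the bounds at $0$ are linear. The constraints $|P_jw(x_j)|\le B\delta$ are second-order cone constraints. ∎

## A4 Proofs for Section 5

*Example 5.1.* A Matérn field of smoothness $\mu$ on $\mathbb R^m$ has reproducing kernel space $\mathcal H=H^{\mu+m/2}$, up to equivalence of norms [24]. It has $C^2$ paths if $\mu>2$. For linear functionals $L_j$ of a Gaussian field,
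$$\operatorname{Var}(L_0\mid L_1,\dots,L_n)=\sup\{(L_0\phi)^2:\ \|\phi\|_{\mathcal H}\le1,\ L_1\phi=\dots=L_n\phi=0\}.$$
Take a smooth $\chi$ supported in $(-1,1)^m$ with $\chi(0)=1$. For a unit vector $u$, put
$$\phi(c')=\langle u,c'-c\rangle\,\chi\big((c'-c)_{1:m}/\ell\big).$$
Then $\phi(c)=0$ and $\nabla\phi(c)=u$, and $\phi$ vanishes near every other conditioning point.

In (a), scaling bounds the norm of $\phi$ by a constant times $\ell^{1-\mu}=\ell^{-\alpha}$. In (b), $\phi$ is produced by the row $\chi((c'-c)_{1:m}/\ell)\,(-\langle u,c\rangle,u)$, whose norm is $O_m((1+|c|)\ell^{-3})$. This gives the covariance bounds.

For the entropy statement, the entries of $\Xi$ have polynomially bounded $C^2$ norms on a ball containing the projection of $\mathcal C$, with high probability. The entropy bound for Lipschitz functions of $m$ variables then applies.

*Example 5.2.* Every $\varphi_s$ is an isometry and depends only on $\theta=\int s$. The left inverse, applied to the top half of $\varphi_s(h_0(c))$, returns $e^{\mathrm i\theta}(c,1)$. So the top half is a bi-Lipschitz function of $(c,e^{\mathrm i\theta})$ and is bounded away from zero, with polynomial constants. The perturbation adds the top half of $e^{\mathrm i\theta}(h-h_0)(c)$, which is small in $C^2$, so these properties persist. Assumptions 4.1 and 4.4 follow.

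With probability $1-\beta$, every coordinate of $h(c)$ has modulus at most $\rho=O(\sqrt{\log(k/\beta)})$. Shifts preserve these moduli. Fix four complex coordinates, and slice the $c$-space orthogonally to the kernel of the corresponding rows of $A$. On each slice, these coordinates are a $C^1$-small perturbation of an affine map with singular values in $[1/2,2]$.

Consider the slices whose centers lie within half the radius of $\mathcal C$, which carry at least half the mass. On each of them, the image contains the polydisc of radius $\rho+2$, with preimages within $O(\rho)$ of the center. The joint density is therefore at least $e^{-O(\rho^2)}=(\beta/k)^{O(1)}$ on this polydisc. Rotations preserve that bound. Since $r=4$, marginalizing proves coverage.

*Proof of Proposition 5.3.* For parts 1 and 2, we may assume that $|h_1|\le1/4$ on $\mathcal C$ and that $(h_2,\dots,h_{d_c+1})$ is a $C^2$ diffeomorphism of a neighborhood of $\mathcal C$ onto its image.

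**Part 1.** Let $\hat h=h-h_1e_1$, and let $\Omega$ generate rotations of the first two coordinates of $c$. There is a compactly supported $C^1$ function $w$ of $(x_2,\dots,x_{d_c+1})$ with $w(\hat h(c))=D\hat h(c)\Omega c$ on $\mathcal C$. For $\hat V=e_1+w$,
$$\hat g(\hat c,\hat s)=\hat h(e^{\hat s\Omega}\hat c)+\hat se_1.$$
Put $\hat s=s+h_1(c)$ and $\hat c=e^{-\hat s\Omega}c$. Then $\hat g(\hat c,\hat s)=g(c,s)$, so $\hat p=p$.

This change of variables preserves volume. Its image lies between $\mathcal C\times[-\frac14,\frac14]$ and $\mathcal C\times[-1,1]$, so the conditional density of $\hat s$ is at most $2$. Since $\hat g$ is a $C^2$ embedding, the estimate is admissible. Its mechanism is not parallel to $e_1$ wherever $\Omega c\ne0$. If $h=h_0$, we may instead take $w=-x_3e_2+x_2e_3$.

**Part 2.** Let $\chi$ be smooth, supported in $[2,3]$, with integral one, and let $X(t)=\int_{-\infty}^t\chi$. Let $b$ be $h(c)-h(c')$ with its first coordinate set to zero. Keep $h$ and $\nu$, and take $\hat V=e_1+\chi(x_1)b$. Then
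$$\hat g(\hat c,\hat s)=h(\hat c)+\hat se_1+X(h_1(\hat c)+\hat s)\,b.$$
This equals $g$ on $\mathcal Z$. It is separated, because it is $g$ followed by the bi-Lipschitz map $x\mapsto x+X(x_1)b$. Finally, $g(c,4)=\hat g\big(c',\,4+h_1(c)-h_1(c')\big)$.

**Part 3.** Choose a smooth diffeomorphism $\Psi$ that is the identity outside a compact subset of the given component and sends $g(c',s')$ to $g(c,s)$. Keep $h$ and $\nu$, and put $\hat V=(D\Psi\,V)\circ\Psi^{-1}$. Then $\hat\varphi_s=\Psi\circ\varphi_s\circ\Psi^{-1}$ and $\hat g=\Psi\circ g$. The source is unchanged. Every condition except sparsity survives with larger constants, and $\hat g(c',s')=g(c,s)$. ∎
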